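# Clique counting in MapReduce: tight bounds for monotone algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Finocchi, Finocchi, and Fusco counts the $k$-cliques of an $m$-edge graph with $O(m^{3/2})$ communication for every constant $k$, but it may place $\Theta(m)$ edges on one machine. We ask whether communication independent of $k$ is compatible with local memory $m^{1-\varepsilon}$. We show that it is not for *monotone* algorithms, in which every machine computes arbitrary nondecreasing real functions of what it receives.

Our main theorem says that, in this class, detecting one clique is as hard as listing all of them. If a deterministic monotone algorithm detects $k$-cliques in the subgraphs of a graph $G$, then its messages can be replaced by small sets of edges so that every $k$-clique of $G$ appears in full on some machine. For a constant number of rounds and local memory $n^{\Omega(1)}\le S\le n^2$, the optimal monotone communication on $n$-node graphs is $\Theta(n^k/S^{k/2-1})$. The lower bound allows randomization and is attained on graphs with no $k$-clique. We also give tight monotone bounds for approximate counting and, up to logarithmic factors, for deterministic counting of any fixed colored pattern.

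**Keywords:** Clique counting, MapReduce, communication lower bounds, monotone computation, sampling

## 1 Introduction

Counting small cliques is a basic step in the analysis of large networks. On a cluster, its cost is governed by the memory of a single machine and by the volume of data exchanged. The standard MapReduce algorithms economize on only one of the two. The partitioning algorithms of [2, 3] need memory about $m/b^2$ with $b$ buckets, but they communicate $\Theta(mb^{k-2})$ edges. Algorithm $\mathtt{FFF}_k$ of [1] communicates $O(m^{3/2})$ edges for every $k$. Its local memory is linear in the worst case, which keeps it out of the class $\mathcal{MRC}$ [4]. The sampling variants in [1] reduce the memory, but their guarantees require a very large number of cliques.

In this paper we ask whether this conflict can be avoided. The known lower bounds concern *listing* [5, 6, 7, 8]. They use the fact that a machine holding $S$ edges can report only $O(S^{k/2})$ cliques, and this says nothing when the output is one number. Moreover, ruling out communication independent of $k$ for all algorithms with polylogarithmically many rounds would separate NP from nonuniform NC (see [9, 10] for related barriers).

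We answer the question for monotone algorithms. The class contains the algorithms of [1, 2, 3], and any algorithm built from hashing, sampling, joins, unions, sums, maxima, and thresholds. Local computation is unlimited, a message may be a real number of unbounded precision, and the algorithm may be tailored to the graph at hand. Appendix A discusses related work.

**Our results.** Let $k\ge 3$ be a constant. All lower bounds below are for monotone algorithms.

- **Detection implies listing.** Take a deterministic algorithm with $W$ possible messages that detects $k$-cliques in the subgraphs of $G$, in any number of rounds. Each message can be replaced by $O(\log^k W)$ edges so that every $k$-clique of $G$ is contained in the edges of one reducer (Theorem 1).
- **The exact trade-off.** With constantly many rounds the logarithms can be removed from the resulting lower bound, even for randomized algorithms (Theorem 2). Local memory $m^{1-\varepsilon}$ then forces communication $\Omega(m^{1+\varepsilon(k/2-1)})$, which is tight on dense graphs (Theorem 3).
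- **Approximate counting.** For constantly many rounds, we determine the cost of estimation on $n$-node graphs promised to have at least $T$ cliques, for all $T\le\lfloor n/k\rfloor^{k-2}$. If $T=n^{k-j}$ for an integer $j\ge3$, it equals the cost of counting $j$-cliques exactly (Theorem 4).
- **Other patterns.** For every fixed colored pattern and local memory $n^\delta$, $0<\delta<2$, we find the optimal communication exponent of deterministic algorithms with polynomially many possible messages (Theorem 5).

Monotonicity cannot be dropped: using subtraction, triangles can be counted with less communication than listing requires [11].

## 2 Preliminaries

We write $q_k$ for the number of $k$-cliques of a graph $G=(V,E)$. Hidden constants may depend on $k$. A clique $Q$ is identified with the subgraph formed by its $\binom k2$ edges. For a coloring $\chi:V\to[k-1]$, let $G_\chi$ be the subgraph of edges whose endpoints have different colors. It has no $k$-clique. Unless stated otherwise, $\chi$ is uniformly random.

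**Dataflows.** A *dataflow on $G$* consists of finitely many *messages* and *reducers*. It can be run on any subgraph $G'$ of $G$, and each message $f$ then takes a value $f(G')\ge0$.

- An *input message* belongs to round 0 and is attached to an edge of $G$. Its value is 1 if the edge is in $G'$, and 0 otherwise. An edge may have several input messages.
- A reducer of round $j\ge1$ reads messages of earlier rounds and writes messages of round $j$. Each of these has one writer and is a fixed function of the values that the writer reads.

The dataflow is *monotone* if all these functions are nondecreasing in every argument. A message of value 0 is not sent. The *load* $L_M(G')$ of reducer $M$ is the number of positive messages that it reads or writes, and the *communication* is $\sum_M L_M(G')$. Mappers are treated as reducers. A writer is charged once for a message with many readers. In our upper bounds, copying explicitly through trees would cost only constant factors.

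One written message is the *answer*. The dataflow *detects $k$-cliques* if, on every subgraph $G'$, the answer is positive exactly when $G'$ has a $k$-clique. An exact counter is thus a detector. A *randomized* detector is a distribution over dataflows that is correct with probability at least $2/3$ on each $G'$.

Key-value pairs fit this model. A tuple is a message of value 0 or 1, a list is a bundle of such messages, and a partial count is a real-valued message. The dataflow may depend on $G$ in any way, so preprocessing is free provided that the result stays correct when edges are deleted. For example, $\mathtt{FFF}_k$ is correct for every node order. Once the degree order of $G$ is fixed, it is a monotone dataflow on $G$.

## 3 Exact counting

We convert a detector into a listing algorithm by assigning a set of edges $F_f$ to each message $f$. Let $F_M$ be the union of $F_f$ over the messages that $M$ reads or writes. We say that $M$ *covers* a clique if $F_M$ contains all its edges.

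The idea is to compare the run on a single clique $Q$ with the run on $G_\chi$. If a reducer misses an edge of $Q$, the endpoints of that edge may share a color, and $k-1$ colors suffice for what the reducer sees. The missing edge changes from one reducer to the next. We compensate by exchanging $Q$ for a similar clique that has the right colors.

The exchanges use sunflowers. Consider tuples $x=(x_1,\dots,x_k)$ of distinct nodes, and write $x_U$ for the restriction to the positions in $U$. A *$t$-sunflower* is a set of $t$ tuples that agree on a proper subset $U\subset[k]$ and whose remaining nodes form pairwise disjoint sets. The common part is the *core* and the disjoint sets are the *petals*. A sunflower is *rich* for $\chi$ if every coloring of the positions outside $U$ occurs on some petal.

**Lemma 1.** *Let $X$ be a finite set of $k$-tuples, $f:X\to\mathbb R$, and $t\ge1$. There are a set $B\subseteq X$ of at most $(k!)^2t^k$ representatives and a list of at most $2^k|B|$ $t$-sunflowers inside $B$ with the following property. Every $x\in X\setminus B$ extends the core of a listed sunflower all of whose members $y$ satisfy $f(y)\ge f(x)$.*

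If $x$ is an ordering of a clique $Q$, we write $f(x)$ for $f(Q)$. The conversion takes as parameters node sets $V=V_0=V_1\supseteq V_2\supseteq\cdots$ and an integer $t_f$ for each written message.

> **Algorithm 1:** $\mathtt{Cover}_k$
>
> **Round 0.** For an input message $f$ attached to edge $e$, set $F_f=\{e\}$.
>
> **Round $j\ge1$.** For each reducer $M$ of round $j$, let $I_M$ be the union of $F_g$ over the messages $g$ that it reads. For each message $f$ that it writes:
>
> 1. Consider the $k$-cliques inside $V_j$ that no reducer of an earlier round covers. Let $X_f$ be the set of their orderings $x$ with $x_1x_2\notin I_M$ and $f(x)>0$.
> 2. Apply Lemma 1 to $X_f$, $f$, and $t_f$, obtaining $B_f$.
> 3. Let $F_f$ consist of the edges of the cliques in $B_f$.

Call a tuple $x$ *well colored* if $x_1x_2$ is its only monochromatic pair.

**Lemma 2.** *Suppose that the dataflow is monotone and that all listed sunflowers are rich for $\chi$. Let $f$ be a message of round $j$.*

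*(a) Let $Q$ be a $k$-clique inside $V_j$ that no reducer of a round at most $j$ covers. If no edge of $Q$ in $F_f$ is monochromatic, then $f(Q)\le f(G_\chi)$.*

*(b) If $j\ge1$ and $x\in X_f$ is well colored, then $f(x)\le f(G_\chi)$.*

Two choices of the parameters give our two main theorems. All proofs are in Appendix B.

**Theorem 1.** *Let a deterministic monotone dataflow on $G$ with $W\ge2$ messages detect $k$-cliques. There are edge sets $F_f$ such that every $k$-clique of $G$ is covered by some reducer and*
$$|F_f|\le O(\log^kW)\cdot\Pr_\chi[f(G_\chi)>0].$$
*In particular, $|F_M|\le O(\log^kW)\cdot\mathbb E\,L_M(G_\chi)$ for every reducer $M$.*

**Theorem 2.** *There is a constant $c=c(k)$ such that every randomized monotone $r$-round dataflow on $G$ that detects $k$-cliques satisfies*
$$\mathbb E\sum_M L_M(G_\chi)^{k/2}\ \ge\ \frac{q_k}{(2r)^c}.$$
*More generally, let $1\le p\le k/2$, and suppose that every $F\subseteq E$ contains at most $\gamma|F|^p$ $k$-cliques. Then $\mathbb E\sum_M L_M(G_\chi)^p\ge q_k/(\gamma(2r)^c)$.*

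Here $q_k$ counts the cliques of $G$, while the loads are measured on a subgraph that has none.

**Theorem 3.** *Fix $\delta>0$ and let $n^\delta\le S\le n^2$. Every randomized monotone constant-round dataflow on $K_n$ that detects $k$-cliques with load $O(S)$ has expected communication $\Omega(n^k/S^{k/2-1})$ on some $(k-1)$-colorable input. A deterministic monotone constant-round dataflow counts $k$-cliques exactly with load $O(S)$ and communication $O(n^k/S^{k/2-1})$.*

**Discussion.** For monotone algorithms on graphs with at most $m$ edges, Theorem 2 has the following consequences.

- In constantly many rounds, the $O(m^{3/2})$ communication of $\mathtt{FFF}_k$ requires load $\Omega(m^{(k-3)/(k-2)})$.
- The $\mathcal{MRC}$ limits of load $m^{1-\varepsilon}$, total memory $m^{2-2\varepsilon}$, and polylogarithmically many rounds require $\varepsilon\le2/(k+2)$.
- On graphs of maximum degree $\Delta$, the three rounds of $\mathtt{FFF}_k$ use load $O(\Delta^2)$ and communication $O(m\Delta)$. For $k\le\Delta\le\sqrt m$, take $G$ to be a disjoint union of copies of $K_{\Delta+1}$. Then load $\Delta^{2-\varepsilon}$ forces communication $\Omega(m\Delta^{\varepsilon(k/2-1)}/(2r)^c)$.

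Theorem 1 also applies to the congested clique, where the complexity of clique detection is posed as an open problem in [13]. Call an algorithm in that model *monotone* if it has polynomially many possible messages, each a nondecreasing function of the sender's edges and of the messages the sender has received. Each node sends and receives at most $n$ messages per round.

**Corollary 1.** *Deterministic monotone $k$-clique detection in the congested clique needs $\Omega(n^{1-2/k}/\log^kn)$ rounds.*

This matches the listing algorithm of [12] up to logarithmic factors.

## 4 Approximate counting

We now suppose that the input has $n$ nodes and at least $T$ cliques. A randomized dataflow on $K_n$ is a *$T$-tester* if, with probability at least $2/3$, its answer is positive on inputs with at least $T$ $k$-cliques and zero on inputs with none. An estimator whose error is below $\max\{q_k,T\}/3$ with probability $2/3$ gives a tester, by thresholding at $T/2$. Put
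$$b=\frac n{\sqrt S},\qquad \Psi=\max_{1\le i\le k}\ b^i\min\Big\{1,\frac{n^{k-i}}T\Big\}.$$

**Node sampling.** Each reducer receives the subgraph induced by its own random set of $\lceil\sqrt S\rceil$ nodes. It counts the cliques there and divides by the probability that a given clique is sampled. The results are averaged. This classical estimator is optimal among monotone ones.

**Theorem 4.** *Fix $\delta,\eta>0$. Let $n^\delta\le S\le n^2$ and $1\le T\le\lfloor n/k\rfloor^{k-2}$. Every monotone constant-round $T$-tester with load $O(S)$ has expected communication $\Omega(S\Psi)$ on some input. With load $O(S)$, constantly many rounds, and communication $O(S\Psi)$, node sampling returns an unbiased estimate that lies in $(1\pm\eta)q_k$ with probability at least $2/3$ whenever $q_k\ge T$.*

**Discussion.** At local memory $m^{1-\varepsilon}$, the guarantee for pair sampling in [1] requires $q_k>m^{(k-3)/2+\varepsilon(k-1)(k-2)/2}$. No graph qualifies once $\varepsilon(k-1)(k-2)>3$. Theorem 4 gives the right condition for dense graphs. If $T=n^{k-j}$ for an integer $3\le j\le k$, then $\Psi=b^j$, so the communication exponent depends on $j$ and not on $k$.

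## 5 Other patterns

Let $H$ be a fixed graph on $[k]$ without isolated nodes. Let $G_{H,n}$ have parts $A_1,\dots,A_k$ of $n$ nodes each, with $A_a$ and $A_{a'}$ completely joined whenever $aa'$ is an edge of $H$. A *copy* in a subgraph is a tuple $x\in A_1\times\dots\times A_k$ such that $x_ax_{a'}$ is present for every edge $aa'$ of $H$.

A *plan* is a tree decomposition of $H$ in which every edge is assigned to one bag that contains it. The *interface* of a bag consists of its assigned edges and its intersections with adjacent bags. For a family $K$ of subsets of $[k]$, define
$$\phi_\delta(K)=\min\Big\{\sum_{a}(1-z_a)\ :\ z\in[0,1]^k,\ \ \sum_{a\in U}z_a\le\delta\ \text{ for all }U\in K\Big\}.$$
Let $w_\delta(H)$ be the minimum over plans of the largest value of $\phi_\delta$ on an interface.

**Theorem 5.** *Fix $0<\delta<2$ and let $w=w_\delta(H)$. Let a deterministic monotone dataflow on $G_{H,n}$ with $n^{O(1)}$ messages detect copies with load $O(n^\delta)$, in any number of rounds. Its communication on $G_{H,n}$ is at least $n^{\delta+w}/\log^{O(1)}n$. A monotone constant-round dataflow counts the copies exactly with load $O(n^\delta)$ and communication $O(n^{\delta+w})$.*

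Thus the best such algorithm follows a tree decomposition and partitions the nodes into buckets at each bag.

## 6 Concluding remarks

A monotone algorithm cannot combine local memory $m^{1-\varepsilon}$ with a communication exponent independent of $k$, for any fixed $\varepsilon>0$. Sampling escapes the worst-case bound only to the extent that cliques are abundant. We do not resolve the question for algorithms that use subtraction or negation, and we do not suggest that the same bounds hold for them. Within the monotone model, it remains open whether the factor $(2r)^c$ in Theorem 2 can be replaced by a constant.

## Appendix A: extended related work

The closest earlier results are the monotone circuit lower bounds of Razborov [14] and of Alon and Boppana [15]. The latter prove $\Omega(n^k/\log^kn)$ for AND and OR gates of fan-in two. We take from these papers the two kinds of test input, single cliques and $(k-1)$-colorings, and the use of sunflowers. At fan-in two their logarithmic factor is better than ours.

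Real-valued gates were treated in [16, 17]. Jukna's criterion [18] admits gates with more inputs, with bounds that weaken as the gates grow. Hrubeš and Pudlák [19] reduce fan-in $d$ to fan-in two at a cost of $N^{d-2}$ on $N$ variables, which gives nothing for $d=N^{1-\varepsilon}$. We know of no earlier tight clique bound in that range. The new steps here are the treatment of a whole reducer at once in Lemma 2, and the use of fresh colors in each round, a form of the sprinkling method from random graph theory. Lemma 1 is the Erdős–Rado argument [22] run greedily, as in the construction of representative families.

Parallel lower bounds for joins rely on the size of the output or on tuple-based messages [5, 6, 7]. Those for aggregate queries assume semiring operations [24]. The detection bound of [25] relies on small cuts in the network, which MapReduce does not have. Upper bounds with sublinear memory appear in [23]. The algebraic algorithms of [11], and the recent sequential ones of [31, 32], lie outside our model.

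Blowing up nodes to pass from detection to approximate counting is a known reduction; see [26]. The upper bound in Theorem 5 is a standard combination of tree decompositions and bucketing; compare [27]. Related lower bounds are known for monotone arithmetic circuits [28] and factorized representations [29]. Our proof of Theorem 5 borrows random labelings from lifting theorems [20, 21], and the link between local consistency and decompositions from the theory of tree projections [30].

## Appendix B: proofs

### Tools from the literature

The first tool is a standard consequence of the Kruskal–Katona theorem.

**Theorem I.** *For $j\ge2$, a graph with $s$ edges has at most $(2s)^{j/2}/j!\le s^{j/2}$ cliques on $j$ nodes.*

The second is used only for Theorem 5.

**Theorem II** [33]. *If a sentence of the guarded fragment of first-order logic has a model in which a given Boolean conjunctive query is false, then it has a finite such model.*

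### Exact counting

**Proof of Lemma 1.** Scan $X$ in nonincreasing order of $f$, breaking ties by a fixed rule and starting from $B=\emptyset$. Skip the current tuple $x$ if $B$ contains a $t$-sunflower whose core $x$ extends. In that case list this sunflower, unless one with the same core is already listed. Otherwise add $x$ to $B$.

The members of a listed sunflower precede every tuple that uses it, so their values are at least as large. Each listed core is a restriction of a tuple of $B$, so at most $2^k|B|$ sunflowers are listed.

The set $B$ contains no $(t+1)$-sunflower, since its last member would have been skipped. Let $N_i$ be the largest number of tuples of $B$ that agree on $k-i$ positions, so $N_0\le1$. For $i\ge1$, choose among such tuples a maximal family with disjoint petals. It has at most $ti$ petal nodes. Each of the tuples has one of these nodes in one of its $i$ free positions. Hence $N_i\le ti^2N_{i-1}$, and $|B|=N_k\le(k!)^2t^k$. ∎

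**Proof of Lemma 2.** We use induction on $j$. If $j=0$ and $f(Q)=1$, the edge of $f$ lies in $Q$ and in $F_f$. It is therefore not monochromatic, and $f(G_\chi)=1$. Now let $j\ge1$, and let $M$ be the writer of $f$.

*(b)* Let $g$ be read by $M$, and let $i<j$ be its round. The clique of $x$ lies inside $V_j\subseteq V_i$ and is not covered before round $j$. Its only monochromatic edge is outside $I_M\supseteq F_g$. By (a) for round $i$, we have $g(x)\le g(G_\chi)$. This holds for every message read by $M$, so monotonicity gives $f(x)\le f(G_\chi)$.

*(a)* We may assume $f(Q)>0$. Since $M$ does not cover $Q$, there is an ordering $x$ of $Q$ with $x_1x_2\notin F_M$. Then $x\in X_f$. Also $x\notin B_f$, because $x_1x_2\notin F_f$. Take the sunflower that Lemma 1 provides for $x$, with core $x_U$.

All edges between core nodes belong to $F_f$. Therefore the core nodes have distinct colors, and $U$ does not contain both 1 and 2. Merge positions 1 and 2, obtaining $k-1$ classes of positions. The core assigns distinct colors to distinct classes, and this extends to a bijection between classes and colors. By richness some member $y$ of the sunflower is colored by this bijection, so $y$ is well colored. By (b),
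$$f(Q)\le f(y)\le f(G_\chi).\qquad∎$$

Below we use that a fixed tuple is well colored with probability at least $\rho=k^{-k}$.

**Proof of Theorem 1.** Run $\mathtt{Cover}_k$ with all $V_j=V$ and all $t_f=t$. The result does not depend on $\chi$. Petals are colored independently, so a listed sunflower fails to be rich with probability at most $k^ke^{-\rho t}$. There are $O(Wt^k)$ listed sunflowers. For a suitable $t=O(\log W)$, all of them are rich with probability at least $1-\rho/2$. Hence, for any fixed tuple $x$,
$$\Pr[\,x\text{ is well colored and all listed sunflowers are rich}\,]\ge\rho/2.\tag{1}$$

Suppose that no reducer covers a clique $Q$, and let $f$ be the answer. The writer of $f$ does not cover $Q$, so $Q$ has an ordering $x$ with $x_1x_2\notin F_f$. By (1) and Lemma 2(a), some $\chi$ has $f(G_\chi)\ge f(Q)>0$. This contradicts correctness, since $G_\chi$ has no $k$-clique.

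Every $F_f$ has $O(t^k)$ edges. If $f$ is a written message and $F_f\ne\emptyset$, then there is some $x\in X_f$. By (1) and Lemma 2(b), $\Pr[f(G_\chi)>0]\ge\rho/2$. For an input message this probability is at least $1/2$. The bound on $|F_f|$ follows, and summing over the messages of $M$ bounds $|F_M|$. ∎

**Proof of Theorem 2.** First fix a deterministic monotone dataflow with $r$ rounds, which may make errors. Let $\beta$ be the probability that its answer is positive on $G_\chi$.

*Revealing the colors gradually.* Give each node an independent *level*, also independent of $\chi$. Each of the levels $1,\dots,r$ has probability $1/(4kr)$, and level $r+1$ has the remaining probability. Let $V_j$ consist of the nodes of level at least $j$. Let $\mathcal H_j$ record the nodes of level at most $j$, with their levels and colors. Both $\mathcal H_0$ and $\mathcal H_{-1}$ are trivial.

Given $\mathcal H_{j-1}$, the set $V_j$ is known. Its nodes are independent and uniformly colored, and each has level $j$ with probability at least $1/(4kr)$.

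For a message $f$ of round $j\ge1$, let $t_f$ be the least $t$ with the following property: in every sunflower listed by Lemma 1 for $X_f$, $f$, and $t$, every coloring of the free positions occurs on a petal whose nodes all have level $j$. Such a $t$ exists, because nothing is listed when $t>|X_f|$. By induction on $j$, the set $X_f$ is determined by $\mathcal H_{j-1}$, and $F_f$ is determined by $\mathcal H_j$. All listed sunflowers are rich, so Lemma 2 always applies.

*Sizes.* Put $\theta=(4k^2r)^{-k}$. For each $t$, the list is determined by $\mathcal H_{j-1}$, and a union bound gives
$$\Pr[t_f>t\mid\mathcal H_{j-1}]=O(t^ke^{-\theta t}).$$
Thus every fixed conditional moment of $t_f$ is bounded by a polynomial in $r$. Let $a_f$ be the indicator of $X_f\ne\emptyset$, with $a_f=1$ for input messages. Since $|F_f|=O(t_f^k)$, there is $\Lambda=(2r)^{O(1)}$ such that every message $f$ of round $j\ge0$ satisfies
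$$\mathbb E[\,|F_f|^p\mid\mathcal H_{j-1}]^{1/p}\le\Lambda a_f.\tag{2}$$

If $X_f\neq\emptyset$, its first tuple is well colored with conditional probability at least $\rho$. By Lemma 2(b),
$$a_f\le\rho^{-1}\Pr[f(G_\chi)>0\mid\mathcal H_{j-1}].\tag{3}$$
This also holds for input messages.

Fix a reducer $M$ and write $L=L_M(G_\chi)$. Let $Z_j$ be the sum of $|F_f|$ over the messages of round $j$ that $M$ reads or writes. Minkowski's inequality, (2), (3), and Jensen's inequality give
$$\mathbb E[Z_j^p\mid\mathcal H_{j-1}]\le(\Lambda/\rho)^p\,\mathbb E[L\mid\mathcal H_{j-1}]^p\le(\Lambda/\rho)^p\,\mathbb E[L^p\mid\mathcal H_{j-1}].$$
Since $|F_M|\le Z_0+\dots+Z_r$, another application of Minkowski's inequality yields
$$\mathbb E|F_M|^p\le\big((r+1)\Lambda/\rho\big)^p\,\mathbb E\,L_M(G_\chi)^p.\tag{4}$$

*Coverage.* Let $f$ be the answer, and let $Q$ be a clique with $f(Q)>0$. With probability at least $3/4$ it lies inside $V_{r+1}$. Let $\mathcal B$ be the event that it lies there and is not covered. This event is determined by $\mathcal H_r$.

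On $\mathcal B$, take the first ordering $x$ of $Q$ with $x_1x_2\notin F_f$. Given $\mathcal H_r$, it is well colored with probability at least $\rho$, and then Lemma 2(a) gives $f(G_\chi)>0$. So $\Pr[\mathcal B]\le\beta/\rho$. For every $k$-clique $Q$ of $G$ we conclude that
$$\Pr[Q\text{ is covered}]\ge\tfrac34\cdot\mathbf 1[f(Q)>0]-\beta/\rho.\tag{5}$$

*Randomized dataflows.* Take $h=O(1)$ independent copies of the given detector and add a reducer that takes a majority vote, so that the error is at most $\rho/8$. This preserves monotonicity and adds one round. The new reducer has load at most $h+1$, and its load is zero unless another reducer has positive load. Hence $\mathbb E\sum_ML_M^p$ grows by only a constant factor.

Averaging (5) over the dataflow shows that each clique is covered with probability at least $\frac34(1-\rho/8)-\frac18\ge\frac12$. Therefore $q_k/2\le\gamma\,\mathbb E\sum_M|F_M|^p$, and (4) gives the general statement. By Theorem I we may always take $p=k/2$ and $\gamma=1$. ∎

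**Proof of Theorem 3.** Apply Theorem 2 to $K_n$. If all loads are $O(S)$, then $\sum_ML_M^{k/2}\le O(S^{k/2-1})\sum_ML_M$, which gives the lower bound for some $\chi$.

The upper bound is the algorithm of [2]. Split the nodes evenly into $\lceil n/\sqrt S\rceil$ buckets. For each multiset of $k$ buckets, one reducer reads the $O(S)$ edges within their union and counts the cliques with exactly that multiset. There are $O(n^k/S^{k/2})$ such reducers. A tree of degree $S$ adds their counts in constantly many rounds. ∎

**Proof of Corollary 1.** Suppose the algorithm has $R$ rounds, including one that gathers the answer at a single node. View each step of a node as a reducer that reads the node's input and everything it has received. In any run, the reducers of one node involve $O(Rn)$ distinct positive messages. By the bound on $|F_f|$ in Theorem 1, the union of their edge sets has size $O(Rn\log^kn)$. Theorem I now gives $\binom nk\le n\cdot O(Rn\log^kn)^{k/2}$. ∎

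### Approximate counting

**Proof of Theorem 4.** *Lower bound.* Let $\nu=\lfloor n/k\rfloor$. Write $T=\nu^a\tau$ with an integer $0\le a\le k-3$ and $1\le\tau\le\nu$, and put $h=k-a-1\ge2$. Let $G^*$ be the complete $k$-partite graph with the following parts:

- $h$ parts of $\nu$ nodes, each of weight 1;
- one part of $u=\lfloor\nu/\lceil\tau\rceil\rfloor\ge\nu/(4\tau)$ nodes, each of weight $\lceil\tau\rceil$;
- $a$ parts with a single node, of weight $\nu$.

Replace each node by as many twins as its weight. This maps subgraphs of $G^*$ to graphs on at most $n$ nodes. The image has at least $T$ cliques if the subgraph has one, and none otherwise. So a $T$-tester is a randomized detector on $G^*$: each of its input messages is either attached to an edge of $G^*$ or fixed to zero.

The graph $G^*$ has $\nu^hu$ cliques, each determined by its nodes in the first $h+1$ parts. By Theorem I, an edge set $F$ contains at most $u|F|^{h/2}$ of them, and also at most $|F|^{(h+1)/2}$. Apply Theorem 2 with $p=h/2$ and with $p=(h+1)/2$. The expected communication is then both $\Omega(Sb^h)$ and $\Omega(Sb^{h+1}/\tau)$.

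Since $1\le b\le n$, the terms of $\Psi$ with $i\le h$ are at most $b^h$. Those with $i>h$ are at most $b^{h+1}n^a/T=O(b^{h+1}/\tau)$. The lower bound follows.

*Upper bound.* Let $s=\lceil\sqrt S\rceil$, which is at least $k$ for large $n$. Let $\pi_j$ be the probability that $j$ given nodes lie in a random $s$-set. Then
$$\pi_k\ge(s/(kn))^k,\qquad \pi_{2k}\le\pi_k^2,\qquad \pi_{2k-i}\le\pi_k(s/n)^{k-i}.$$
Let $Y$ be the number of sampled cliques divided by $\pi_k$, so that $\mathbb EY=q_k$. Disjoint cliques have nonpositive covariance. At most $q_k\min\{q_k,\binom kin^{k-i}\}$ ordered pairs of cliques share exactly $i$ nodes. Hence, if $q_k\ge T$,
$$\frac{\operatorname{Var}Y}{q_k^2}\le\sum_{i=1}^k\binom ki k^kb^i\min\Big\{1,\frac{n^{k-i}}{q_k}\Big\}=O(\Psi).$$
By Chebyshev's inequality, $O(\Psi/\eta^2)$ independent samples suffice. Each has load $O(S)$, and a tree of degree $S$ averages them. ∎

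### Other patterns

A *complex* is a nonempty family of subsets of $[k]$ that is closed under taking subsets. A set $\mathcal K$ of complexes *supports* a plan if every interface of the plan is contained in a member of $\mathcal K$. The next lemma provides a substitute for $(k-1)$-colorings.

**Lemma 3.** *Suppose that $\mathcal K\ne\emptyset$ supports no plan. There are a finite set $\Sigma$, nonempty relations $R_K\subseteq\Sigma^{[k]}$ for $K\in\mathcal K$, and relations $P_U\subseteq\Sigma^U$ for nonempty $U\subseteq[k]$, such that:*

*(i) the projection of $R_K$ on $U$ equals $P_U$ for every nonempty $U\in K$;*

*(ii) no $v\in\Sigma^{[k]}$ has $v_e\in P_e$ for all edges $e$ of $H$.*

**Proof.** Nonemptiness and (i) are expressed by the guarded sentences
$$\exists v\,R_K(v),\qquad \forall v\,(R_K(v)\to P_U(v_U)),\qquad \forall v_U\,(P_U(v_U)\to\exists v_{[k]\setminus U}\,R_K(v)).$$
Condition (ii) says that a conjunctive query is false. By Theorem II, an infinite example suffices.

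Build a tree whose nodes each carry a complex from $\mathcal K$ and a $k$-tuple. The root has any complex and $k$ distinct elements. A node with complex $K$ has a child for each $K'\in\mathcal K$ and each $U\in K\cap K'$. The child has complex $K'$, keeps its parent's elements on $U$, and has fresh elements elsewhere. Let $R_K$ consist of the tuples at nodes with complex $K$. Let $P_U$ consist of the projections on $U$ of the tuples at nodes whose complex contains $U$. Every $R_K$ is nonempty, since $U=\emptyset$ is allowed, and (i) holds.

Suppose that $v$ violates (ii). For each edge $e$, choose a tree node whose complex contains $e$ and whose tuple agrees with $v$ on $e$, and assign $e$ to it. Take the finite subtree spanning these nodes. Let the bag of a node be the set of positions where its tuple agrees with $v$. Each element occupies a connected part of the tree, so this is a plan. Adjacent bags intersect within the set $U$ that joins them, which belongs to both complexes. Hence $\mathcal K$ supports the plan, a contradiction. ∎

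**Proof of Theorem 5.** *The conversion.* We now assign to each message a set $T_f$ of partial tuples. An input message gets its edge and the restrictions of that edge. For a reducer $M$, let $I_M$ be the union of these sets over the messages it reads, and let $T_M$ be the union over those it reads or writes. Add the empty tuple to both. For a copy $x$, define the complex $K_M(x)=\{U:x_U\in T_M\}$.

Let $M$ write $f$. For each set of complexes $\mathcal K$ and each complex $K$, consider the class of copies $x$ such that:

- $f(x)>0$;
- $\{U:x_U\in I_M\}=K$;
- $K_{M'}(x)\in\mathcal K$ for all reducers $M'$ of earlier rounds.

Apply Lemma 1 to each class, with $t$ a sufficiently large constant times $\log n$. Let $T_f$ consist of all restrictions of all representatives. There are constantly many classes, so $|T_f|=O(\log^kn)$. By monotonicity, $T_f$ is empty if $f(G_{H,n})=0$.

*Every copy has a plan.* We show that $\mathcal K=\{K_M(x^*):M\text{ a reducer}\}$ supports a plan for every copy $x^*$. Suppose it does not, and take the relations of Lemma 3. Let $M^*$ write the answer. Only constantly many sets $\mathcal K$ exist, so $|\Sigma|=O(1)$. As in (1), there is a labeling $\chi$ of the nodes by $\Sigma$ for which all listed sunflowers are rich and $\chi(x^*)\in R_{K_{M^*}(x^*)}$. Let $G_\chi$ keep those edges of each type $e$ whose labels lie in $P_e$. By (ii) it contains no copy.

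We claim that $f(x)\le f(G_\chi)$ for every message $f$ of round $j$ and every copy $x$ such that:

- $K_M(x)\in\mathcal K$ for all $M$ of rounds at most $j$;
- $\chi(x_U)\in P_U$ whenever $U\ne\emptyset$ and $x_U\in T_f$.

For $j=0$ this is immediate. Otherwise let $M$ write $f$, assume $f(x)>0$, and consider the class $(\mathcal K,K)$ that contains $x$. If $x$ is a representative of this class, put $y=x$; all its restrictions then lie in $T_f$. If it is not, the core $x_U$ of its sunflower lies in $T_f$, so $U\in K_M(x)$. By (i), or by nonemptiness if $U=\emptyset$, the labels $\chi(x_U)$ extend to a tuple of $R_{K_M(x)}$. Richness gives a member $y$ labeled by that tuple.

Since $K\subseteq K_M(x)$, in both cases $\chi(y_{U'})\in P_{U'}$ for all nonempty $U'\in K$. As $y$ lies in the class $(\mathcal K,K)$, the induction hypothesis applies to $y$ and to every message read by $M$. Thus $f(x)\le f(y)\le f(G_\chi)$, which proves the claim. Applied to $x^*$ and the answer, the claim contradicts correctness.

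*Counting.* Suppose that a nonempty set $X$ of copies has at most $n^{\delta+\xi}$ projections on each member of a family $K$, where $\xi\ge0$. Take $x$ uniform in $X$. Let $z_a\in[0,1]$ be the entropy of $x_a$ given $x_1,\dots,x_{a-1}$, in base $n$. For $U\in K$, the sum $\sum_{a\in U}z_a$ is at most the entropy of $x_U$, and hence at most $\delta+\xi$. So the vector with entries $\max\{z_a-\xi,0\}$ is feasible for $\phi_\delta(K)$, and
$$|X|=n^{\sum_az_a}\le n^{k-\phi_\delta(K)+k\xi}.\tag{6}$$

Let $C$ be the communication on $G_{H,n}$. Pack the reducers into at most $C/n^\delta+1$ groups of total load $O(n^\delta)$. Each group holds $O(n^\delta\log^kn)$ partial tuples. For every copy $x$, the supported plan has an interface $K$ with $\phi_\delta(K)\ge w$, and some group holds $x_U$ for all $U\in K$. There are constantly many families $K$, so (6) gives
$$n^k\le(C/n^\delta+1)\,n^{k-w}\log^{O(1)}n.$$
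Since $w\ge2-\delta>0$, the lower bound follows.

*Upper bound.* Root an optimal plan and run the usual counting dynamic program. At a bag with interface $K$, take an optimal $z$ for $\phi_\delta(K)$. Split $A_a$ evenly into $\lceil n^{1-z_a}\rceil$ buckets for each position $a$ of the bag, and use one reducer for each combination of buckets. There are $O(n^w)$ reducers. Each reads $O(n^\delta)$ edges and entries of the children's tables, and writes $O(n^\delta)$ partial sums for the parent's table. Trees of degree $n^\delta$ add the partial sums in constantly many rounds, with communication linear in their number. Only sums and products of nonnegative numbers are used, so the dataflow is monotone. ∎
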